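# Approximating the Algebraic Riccati Equation from Sublinearly Many Isotropic Transitions for Well-Conditioned Structured Inverse LQR Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observed transitions are needed to estimate the algebraic Riccati equation (ARE) of an unknown discrete-time system with $n$ states and $m\le n$ inputs. The weights are known to lie in a subspace, such as the diagonal matrices. The equivalence theorem of Sugiura et al. requires $n+m$ noise-free transitions. We show that $O(n^{1-1/k}\log n)$ transitions determine the space of weights solving the ARE to any fixed accuracy $\varepsilon$. Here $k=\log(1/\varepsilon)/\log(1/\rho)+O(1)$, and $\rho$ is the closed-loop decay rate. We assume independent isotropic transitions with a fourth-moment bound, together with dimension-free bounds on the system, the prior, and the conditioning of the ARE. Every measurement may contain independent noise of constant variance. Lower bounds for noise-free Gaussian data show that $k$ is optimal up to an additive constant over this class, and to leading order for diagonal weights.

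## I. INTRODUCTION

The inverse linear quadratic regulator (ILQR) problem seeks the quadratic objective functions for which an observed controller is optimal. It goes back to Kalman [1]. When the system and the gain are known, the ARE is linear in its unknown matrices, and the problem reduces to a linear matrix inequality [2].

For an unknown system, Sugiura et al. [3] formed a linear equation from products of pairs of observed transitions. Their main result, Theorem 2, states that this equation is equivalent to the ARE under the rank conditions of system identification. It therefore needs at least $n+m$ noise-free data. For diagonal weights, they gave a counting argument and numerical evidence for the smaller number $n+1+\lceil m/n\rceil$. Later methods for related ILQR problems assume persistent excitation [4], [5] or reconstruct the dynamics together with the weights [6], [7]. We know of no guarantee for independent transitions that are fewer than the states.

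In this paper, we cross that threshold for approximate estimation. Under Assumptions 1–3 below, with fixed constants, the best accuracy attainable from $n^\alpha$ transitions, $0<\alpha<1$, is of order
$$\rho^{1/(1-\alpha)}$$
for large $n$. In particular, the $n+m$ diagonal weights of a well-conditioned, identifiable problem can be estimated up to scale from $o(n)$ noisy transitions, with vanishing relative error. Such data do not even span the state space. The price is that our guarantee is approximate and uses random data, whereas that of [3] is exact for all noise-free data satisfying the rank conditions.

Our starting point is the observation in [3] that products of two distinct noisy data are unbiased. We use products of $k$ independent batches. This way of estimating polynomials follows Kong and Valiant [8], [9]. In particular, [9] obtained exponents of the form $1-1/\log(1/\varepsilon)$, with lower bounds, for the residual variance in regression. Our target is an equation whose number of unknowns may grow with $n$, so we need an operator-norm bound. We obtain it from a variance estimate and Minsker's matrix mean estimator [10]. The lower bounds use hidden random rotations, a standard device for matrix-vector queries (see, e.g., [11]), and the testing arguments of Le Cam and Assouad [12].

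Section II formulates the problem. Section III constructs the estimator and bounds its error. Section IV proves the lower bounds, and Section V concludes. One probabilistic lemma is proved in the supplementary material.

## II. PROBLEM FORMULATION

We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms, and $\langle M,M'\rangle=\operatorname{tr}M^\top M'$. Consider
$$x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m,\quad m\le n,$$
and a gain $K$ for which $L=A-BK$ is Schur stable. As in [3], the ARE is the following pair of equations for symmetric $P,Q,R$:
$$
\begin{aligned}
A^\top PA-P+Q-K^\top(R+B^\top PB)K&=0,\\
B^\top PA-(R+B^\top PB)K&=0.
\end{aligned}\tag{1}
$$
For controllable $(A,B)$ and $Q,R\succ0$, the input $u=-Kx$ minimizes $\sum_t(x^\top Qx+u^\top Ru)$ exactly when (1) has a solution $P\succ0$.

Substituting $A=L+BK$ shows that (1) is equivalent to
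$$P=L^\top PL+Q+K^\top RK,\qquad B^\top PL=RK.$$
The first equation determines $P$. Hence (1) is solvable for $P$ if and only if
$$
G(Q,R):=-RK+\sum_{t\ge1}B^\top(L^\top)^{t-1}(Q+K^\top RK)L^t=0. \tag{2}
$$

The prior information consists of known, linearly independent pairs $(Q_a,R_a)$, $a=1,\dots,p$, of symmetric matrices. For $\theta\in\mathbb R^p$, put
$$Q(\theta)=\sum_a\theta_aQ_a,\qquad R(\theta)=\sum_a\theta_aR_a,\qquad G(\theta)=G(Q(\theta),R(\theta)).$$
We call $S=\ker G\subset\mathbb R^p$ the solution space. It may have any dimension.

**Assumption 1 (prior).** For some $\Delta\ge1$ and all $\theta$,
$$
\min\{\|Q(\theta)\|_F,\sqrt m\,\|Q(\theta)\|\}\le|\theta|,\qquad \|R(\theta)\|_F\le|\theta|,
$$
$$
\sum_aQ_a^2\preceq\Delta I,\qquad \sum_aR_a^2\preceq\Delta I.
$$

For the *diagonal prior*, $\theta$ lists the diagonal entries of $Q$ and $R$, and $\Delta=1$. A known sparsity pattern with at most $\Delta$ entries per row also qualifies, using its standard Frobenius-orthonormal basis. Every prior qualifies with $\Delta=p$ after scaling.

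**Assumption 2 (conditioning).** For known $\kappa\ge1$, $\rho\in(0,1)$, and $\gamma\in(0,1]$,
$$
\|B\|,\|K\|\le\kappa,\qquad \|L^t\|\le\kappa\rho^t\quad(t\ge0),\qquad \|G(\theta)\|_F\ge\gamma\operatorname{dist}(\theta,S).
$$

Every stable closed loop satisfies this assumption with some constants. Our results are sublinear when the constants do not depend on $n$.

**Assumption 3 (data).** We observe $N_d$ independent transitions $(x_i(0),u_i,x_i(1))$, where $x_i(1)=Ax_i(0)+Bu_i$. There are two labeled types, and transitions of the same type have the same law.

- In a *controlled* transition, $u_i=-Kx_i(0)$. We put $\zeta_i=x_i(0)$.
- In an *excited* transition, the input is external. We put $\zeta_i=(x_i(0),u_i)$.

The vector $\zeta_i$ has mean zero and identity covariance, and $\operatorname{Var}(\zeta_i^\top M\zeta_i)\le\mu\|M\|_F^2$ for every $M$. Each of $x_i(0),u_i,x_i(1)$ is recorded with additive noise. The three noise vectors are independent of each other and of $\zeta_i$, with mean zero and covariances at most $\sigma^2I$. The bounds $\mu\ge2$ and $\sigma\ge0$ are known, but the noise covariances need not be.

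The variance condition holds for independent entries with bounded fourth moments. This includes Gaussian entries and, after scaling, the uniform entries of Experiment 2 in [3].

Following [3], we compare subspaces by $d(S,\hat S)=\|\Pi-\hat\Pi\|$, where $\Pi$ and $\hat\Pi$ are the orthogonal projections. If the dimensions agree, this is the largest distance from a unit vector of $\hat S$ to $S$.

**Problem 1 (approximate ARE estimation).** *Let $A,B,K$ be unknown. Using as few transitions as possible, find a subspace $\hat S$ with $d(S,\hat S)\le\varepsilon$.*

Problem 1 concerns the weights. We do not estimate the auxiliary matrix $P$.

## III. ESTIMATION OF THE ARE FROM SUBLINEARLY MANY DATA

Least-squares identification is unavailable when $N_d<n$. We instead truncate (2) and estimate the resulting polynomials in $B,K,L$. Throughout this section, Assumptions 1–3 hold and $C$ denotes constants depending only on $\kappa,\rho,\gamma,\mu,\sigma$.

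### A. Truncated Equation

Let $G_h$ be (2) with the sum restricted to $t\le h$, viewed as a map from $\mathbb R^p$ to matrices with the Frobenius norm. The $t$th summand has $m$ rows, so Assumptions 1 and 2 bound its Frobenius norm by $2\kappa^5\rho^{2t-1}|\theta|$. With $c_0=2\kappa^5/(\rho(1-\rho^2))$, we obtain
$$
\|G_h\|\le c_0,\qquad \|G-G_h\|\le c_0\rho^{2h+2}. \tag{3}
$$

Given $\varepsilon\in(0,1)$, put $\eta=\varepsilon\gamma^2/4$. Let $s$ and $h$ be the least positive integers with
$$c_0\rho^{2s+2}\le\gamma/2,\qquad c_0^2\rho^{2h+2}\le\eta/2,$$
and put $k=2s+2h+4$. Because $s$ does not depend on $\varepsilon$,
$$
\rho^k\le\frac\eta2,\qquad 0\le k-\frac{\log(1/\varepsilon)}{\log(1/\rho)}\le C. \tag{4}
$$

**Lemma 1.** *Suppose that $\hat\Theta\in\mathbb R^{p\times p}$ satisfies $\|\hat\Theta-G_s^*G_h\|\le\eta/2$, where $*$ denotes the adjoint. Let $\hat S$ be spanned by the right singular vectors of $\hat\Theta$ with singular values at most $\eta$. Then $d(S,\hat S)\le\varepsilon$.*

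*Proof.* Put $\Theta=G_s^*G$. By (3), $\|\hat\Theta-\Theta\|\le\eta$. The matrix $\Theta$ vanishes on $S$, and for $\theta\perp S$,
$$\theta^\top\Theta\theta\ge\|G(\theta)\|_F\big(\|G(\theta)\|_F-\gamma|\theta|/2\big)\ge\gamma^2|\theta|^2/2.$$
Thus $|\Theta\theta|\ge(\gamma^2/2)\operatorname{dist}(\theta,S)$ for all $\theta$.

Since $\gamma^2/2-\eta>\eta$, Weyl's inequality for singular values gives $\dim\hat S=\dim S$. A unit vector $\theta\in\hat S$ satisfies $|\Theta\theta|\le2\eta$. Hence $\operatorname{dist}(\theta,S)\le4\eta/\gamma^2=\varepsilon$. ∎

### B. Unbiased Coefficients

From a batch of $b$ recorded transitions, we form one of
$$
\hat L=\frac1b\sum_i x_i(1)x_i(0)^\top,\qquad
\hat K=-\frac1b\sum_i u_ix_i(0)^\top,\qquad
\hat B=\frac1b\sum_i x_i(1)u_i^\top. \tag{5}
$$
The first two use controlled transitions, and the third uses excited transitions. Using a separate batch for each of the $2h+2$ estimated matrices below, define
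$$
\hat G_h(\theta)=-R(\theta)\hat K+\sum_{t=1}^h\hat B^\top\hat L_1^\top\cdots\hat L_{t-1}^\top\big(Q(\theta)+\hat K'^\top R(\theta)\hat K\big)\hat L'_t\cdots\hat L'_1.
$$
Define $\hat G_s$ in the same way from $2s+2$ further batches. These $k$ batches give a $p\times p$ matrix $Y$ with entries
$$Y_{aa'}=\langle\hat G_s(e_a),\hat G_h(e_{a'})\rangle.$$

**Lemma 2.** *We have $\mathbb EY=G_s^*G_h$. Moreover, $\mathbb E|(Y-\mathbb EY)\theta|^2$ and $\mathbb E|(Y-\mathbb EY)^\top\theta|^2$ are at most $v|\theta|^2$, where*
$$
v=\frac{k^4\Delta}{n}\Big(\kappa^2+\frac{\tau n}{b}\Big)^k,\qquad \tau=9\kappa^4(\mu+\sigma^2)+\sigma^2+\sigma^4.
$$

*Proof.* Up to sign, each summand in (5) has the form $(M_1\zeta+\xi_1)(M_2\zeta+\xi_2)^\top$. Here $\xi_1,\xi_2$ are noise vectors, $\|M_1\|\le3\kappa^2$, and $\|M_2\|\le1$. Its mean is $M_1M_2^\top$, so the estimates (5) are unbiased. Independence of the batches gives $\mathbb EY=G_s^*G_h$.

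The inner product of such a summand with a matrix $T$ is a sum of four uncorrelated terms, whose variances total at most $\tau\|T\|_F^2$. Hence the error $\mathcal E$ of each estimate, or of its transpose, satisfies
$$
\mathbb E\langle\mathcal E,T\rangle^2\le(\tau/b)\|T\|_F^2. \tag{6}
$$

The coordinate $(Y\theta)_a$ is a signed sum of $(2s+1)(2h+1)\le k^2$ traces of $m\times m$ products. Fix one of them, $y_a$. It contains $k'\le k$ independent estimates, one factor $\Phi\in\{Q(\theta),R(\theta)\}$, and one factor $\Psi_a\in\{Q_a,R_a\}$. We may also insert a factor $I_m$. If $\|\Phi\|_F\le|\theta|$, we *mark* $\Phi$. Otherwise we mark $I_m$, and then $\|I_m\|_F\|\Phi\|\le|\theta|$ by Assumption 1.

Write each estimate as its mean plus its error. Then $y_a-\mathbb Ey_a$ is a sum of uncorrelated terms, one for each nonempty set of errors. A term with $j$ errors has the form
$$\operatorname{tr}(\mathcal E_1T_1\mathcal E_2T_2\cdots\mathcal E_jT_j),$$
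where each $T_l$ is a possibly empty product of deterministic factors. This is the inner product of $\mathcal E_1\otimes\cdots\otimes\mathcal E_j$ with a tensor of norm $\prod_l\|T_l\|_F$. By independence, the covariance of the random tensor is the tensor product of the covariances. Thus (6) bounds the second moment of the term by
$$(\tau/b)^j\prod_l\|T_l\|_F^2.$$

We now sum over $a$. For any $T',T''$, Assumption 1 gives
$$
\sum_a\|T'\Psi_aT''\|_F^2\le\Delta\min\{\|T'\|_F^2\|T''\|^2,\ \|T'\|^2\|T''\|_F^2\}.
$$
After this summation, $\Psi_a$ can therefore be treated as a factor of operator norm $\sqrt\Delta$. In the product $T_l$ containing the marked factor, use the Frobenius norm for that factor and operator norms for the others. In each of the other $j-1$ products, use $\|\cdot\|_F\le\sqrt n\|\cdot\|$. This yields
$$\sum_a\prod_l\|T_l\|_F^2\le\Delta|\theta|^2n^{j-1}\kappa^{2(k'-j)}.$$
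Consequently,
$$
\sum_a\operatorname{Var}y_a\le\frac{\Delta|\theta|^2}{n}\sum_{j=1}^{k'}\binom{k'}j\Big(\frac{\tau n}b\Big)^j\kappa^{2(k'-j)}\le\frac{v|\theta|^2}{k^4}.
$$
Minkowski's inequality over the at most $k^2$ traces proves the bound for $Y$. The same argument applies to $Y^\top$. ∎

### C. Number of Data

The bound $v$ does not contain the number $p$ of unknown weights. This is what allows the following theorem to cover the diagonal prior.

**Theorem 1.** *Consider Problem 1 under Assumptions 1–3. Let $\varepsilon\in(0,1)$ and $\delta\in(0,1/2]$, and let $k$ be the integer in (4). If $n\ge C^k\Delta$, there is an estimator that uses*
$$
N_d\le C\,k^2\,\Delta^{1/k}\,n^{1-1/k}\log(n/\delta)
$$
*transitions and satisfies $d(S,\hat S)\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Put $C_1=16(\kappa^2+\tau)/\rho^2$ and $b=\lceil C_1\Delta^{1/k}n^{1-1/k}\rceil$. If $n\ge C_1^k\Delta$, then $b\le n$. Lemma 2 and (4) give
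$$v\le k^4(\rho^2/16)^k\le\rho^{2k}\le\eta^2/4.$$

We use the following result [10, Theorem 3.1]. Let $\psi(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2)$ act on symmetric matrices through their eigenvalues. If $W_1,\dots,W_J$ are i.i.d. symmetric $D\times D$ matrices with $\|\mathbb EW_1^2\|\le w^2$, then, for $\beta,t>0$,
$$
\Pr\Big(\Big\|\frac1{J\beta}\sum_j\psi(\beta W_j)-\mathbb EW_1\Big\|\ge t\Big)\le2D\,e^{-J\beta t+J\beta^2w^2/2}. \tag{7}
$$
We apply it with repeated recentering, an idea also found in [10]. Put
$$\mathcal H(Y)=\begin{bmatrix}0&Y\\Y^\top&0\end{bmatrix},\qquad \omega_i=2^{-i}c_0^2.$$
Lemma 2 states that $\|\mathbb E\,\mathcal H(Y-\mathbb EY)^2\|\le v$. Let $i_*$ be the least index with $\omega_{i_*}\le\eta/2$, and let $J=\lceil16\log(4pi_*/\delta)\rceil$. With independent copies $Y_{ij}$ of $Y$, define $M_0=0$ and
$$
M_{i+1}=M_i+\frac{4\omega_i}J\sum_{j=1}^J\psi\Big(\frac{\mathcal H(Y_{ij})-M_i}{4\omega_i}\Big),\qquad 0\le i<i_*.
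$$

By (3), $\|M_0-\mathcal H(\mathbb EY)\|\le\omega_0$. Suppose that $\|M_i-\mathcal H(\mathbb EY)\|\le\omega_i$. Conditionally on $M_i$,
$$\|\mathbb E(\mathcal H(Y_{ij})-M_i)^2\|\le v+\omega_i^2\le2\omega_i^2.$$
Apply (7) with $\beta=1/(4\omega_i)$ and $t=\omega_i/2$. It gives $\|M_{i+1}-\mathcal H(\mathbb EY)\|\le\omega_{i+1}$, except with probability at most $4pe^{-J/16}\le\delta/i_*$.

Thus, with probability at least $1-\delta$, the upper right block $\hat\Theta$ of $M_{i_*}$ satisfies the hypothesis of Lemma 1. The number of transitions used is $kbJi_*$. Finally, $i_*\le Ck$ by (4), and $J\le C\log(n/\delta)$ because $p\le2n^2$ and $k\le n$. ∎

The estimator needs only matrix products and spectral decompositions. For bounded $\Delta$, the choice $\varepsilon=\rho^{\sqrt{\log n}}$ and $\delta=1/n$ gives a vanishing error with $N_d=o(n)$.

### D. Diagonal Weights

We next show that Assumption 2 can hold for the diagonal prior with constants independent of $n$. Let $m=n$ be a power of two. Let $V$ be an orthogonal matrix with entries $\pm n^{-1/2}$, let $U$ be any orthogonal matrix, and put $\lambda=2/(1-\rho^2)$. For diagonal $Q_*,R_*$ with entries in $[1/3,1]$, define
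$$
L=\rho\,Q_*^{-1/2}UQ_*^{1/2},\qquad B=\frac{Q_*^{-1/2}VR_*^{1/2}}{\lambda\rho},\qquad K=R_*^{-1/2}V^\top UQ_*^{1/2}. \tag{8}
$$

**Lemma 3.** *For the diagonal prior, the system (8) has $S=\operatorname{span}\{(Q_*,R_*)\}$. It satisfies Assumption 2 with $\kappa$ and $\gamma$ depending only on $\rho$.*

*Proof.* The bounds on $B,K,L^t$ are immediate. First let $Q_*=R_*=I$. For diagonal $Q,R$, put $\tilde R=VRV^\top$, and let $P=L^\top PL+Q+K^\top RK$. Then
$$G(Q,R)=\lambda^{-1}V^\top(P-\lambda\tilde R)U.$$
The map $M\mapsto M-\rho^2U^\top MU$ is invertible and has norm at most $2$. It sends $P-\lambda\tilde R$ to
$$
Q-\lambda\tilde R+(\lambda-1)U^\top\tilde RU. \tag{9}
$$
In particular, $(I,I)\in S$.

If $\theta\perp(I,I)$, write $Q=cI+Q^\circ$ and $R=-cI+R^\circ$ with traceless $Q^\circ,R^\circ$. The matrix $VR^\circ V^\top$ has zero diagonal, so
$$w:=\|Q^\circ-\lambda VR^\circ V^\top\|_F=\big(\|Q^\circ\|_F^2+\lambda^2\|R^\circ\|_F^2\big)^{1/2}.$$
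The scalar part of (9) is $2cI$. Its traceless part has norm at least $w-(\lambda-1)\|R^\circ\|_F\ge w/\lambda$. Hence (9) has norm at least $|\theta|/\lambda$, and $\|G(\theta)\|_F\ge|\theta|/(2\lambda^2)$.

For general $Q_*,R_*$, the residual is $R_*^{1/2}G(Q_*^{-1}Q,R_*^{-1}R)Q_*^{1/2}$, with $G$ as above. This gives the claim with $\gamma=1/(6\lambda^2)$. ∎

On this family, fewer than $n$ transitions never identify the system. Multiplying $U$ on the right by a reflection that fixes every $Q_*^{1/2}x_i(0)$ preserves the data and changes $L$ by at least $2\rho/\sqrt3$ in norm. Theorem 1 nevertheless estimates the weights.

## IV. LOWER BOUNDS ON THE NUMBER OF DATA

In this section, the data are noise-free and every $\zeta_i$ is standard Gaussian. The numbers of controlled and excited transitions are arbitrary. We construct systems whose optimal weights depend on signs that the data hardly reveal.

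### A. Systems with Hidden Signs

Let $k\ge4$ be even, with $\rho^k<1-\rho^2$. Divide $n_0$ state coordinates into $q=\lfloor n_0/(2k+1)\rfloor$ consecutive *lanes*. Label the coordinates of each lane, in order,
$$f_0,f_1,\dots,f_{k-1},\ g,\ r_k,r_{k-1},\dots,r_1.$$
Append any remaining coordinates to the last lane.

For $z\in\{\pm1\}^q$, let $L_z$ send each basis vector to $\rho$ times the next one in its lane. In lane $j$, the steps $f_{k-1}\to g$ and $r_k\to r_{k-1}$ carry the additional factor $z_j$. We use two wirings.

- *Parallel.* The last vector of every lane is sent to zero. Each lane has one input entering at $f_0$, and the corresponding row of $K$ reads its coordinate $g$.
- *Series.* The last vector of each lane is sent to $\rho$ times the first vector of the next lane, or to zero for the last lane. Only the first lane has an input and a row of $K$. We set $z_j=1$ for $j>1$.

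Both wirings give controllable pairs $(L_z,B)$, with $\|L_z\|=\rho$ and $\|B\|=\|K\|=1$.

Let $\Xi$ exchange $f_0$ with $r_k$ and $f_{k/2}$ with $r_{k/2}$ in every lane, and annihilate the other basis vectors. Put $Q_0=(2I+\Xi)/3$. Its eigenvalues lie in $[1/3,1]$.

To compute $G$, consider a single shift $Le_i=\rho w_ie_{i+1}$ with $B=e_1$ and $K=e_{k+1}^\top$. Let $W$ be symmetric, with off-diagonal entries only between indices that differ by $k+1$. Since $e_j^\top L^i=0$ for $j\le i$,
$$
\sum_{i\ge1}(L^{i-1}B)^\top WL^i=\Big(\sum_iW_{i,i+k+1}\,\rho^{2i-1}\prod_{l=1}^{i-1}w_l\prod_{l=k+1}^{k+i}w_l\Big)K. \tag{10}
$$
In our shifts, $w_k=w_{k+2}$ is the hidden sign and all other $w_l$ equal $1$. The product of signs in (10) is $1$ for $i=1$. For every other pair coupled by $\Xi$, it is the hidden sign. The diagonal matrix $K^\top RK$ contributes nothing.

For the parallel wiring and diagonal $R$, we therefore have
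$$
G(0,R)=-RK,\qquad G(Q_0,R)=(\operatorname{diag}(c_j)-R)K,\qquad c_j=\frac\rho3(1+z_j\rho^k). \tag{11}
$$
For the series wiring,
$$
G(\theta_1Q_0,\theta_2)=(c\,\theta_1-\theta_2)K,\qquad c=\frac\rho3(1+z_1\xi), \tag{12}
$$
where $\xi$ does not depend on $z_1$ and $\rho^k\le\xi\le\rho^k/(1-\rho^2)<1$.

Now take independent Haar-distributed orthogonal $q\times q$ matrices $O_1,\dots,O_{k-1}$. Let $O$ act by $O_l$ on the coordinates labeled $f_l$, by the same $O_l$ on those labeled $r_l$, and as the identity elsewhere. Define
$$L=OL_zO^\top,\qquad A=L+BK.$$
The matrix $O$ commutes with $Q_0$ and satisfies $OB=B$ and $KO^\top=K$. Hence $(A,B)$ is controllable, and (11) and (12) remain valid.

### B. Distance Between Data Distributions

We write TV for total variation distance. The next lemma is proved in the supplementary material.

**Lemma 4.** *Let $q\ge20\nu$. Let $F_1,\dots,F_k$ be independent $q\times\nu$ standard Gaussian matrices, independent of the $O_l$. For a diagonal sign matrix $Z$, let $\mathcal P_Z$ be the law of*
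$$
\big(F_1,\ O_1[F_1\ F_2],\ \dots,\ O_{k-1}[F_{k-1}\ F_k],\ ZF_k\big). \tag{13}
$$
*If $Z$ and $Z'$ differ in one entry, then*
$$\mathrm{TV}(\mathcal P_Z,\mathcal P_{Z'})\le2e^{-q/64}+2\sqrt q\,(3\nu/q)^{k/2}.$$

**Lemma 5.** *Suppose that $q\ge256$ and $N_d\le q^{1-1/k}/40$. In either wiring, changing one hidden sign changes the law of the data, averaged over $O$, by at most $1/10$ in total variation.*

*Proof.* Let $X=[x_1(0)\cdots x_{N_d}(0)]$. The data are a fixed function of $X$, $LX$, and the independent external inputs, because $Ax+Bu=Lx+B(u+Kx)$ and $B,K$ do not depend on $z$ or $O$.

The matrix $O^\top X$ is standard Gaussian and independent of $O$. Let $\mathbf f_l$ and $\mathbf r_l$ be its $q\times N_d$ blocks with labels $f_l$ and $r_l$. Put $Z=\operatorname{diag}(z)$ and
$$F_l=[\mathbf f_{l-1}\ \ \mathbf r_l]\quad(1\le l<k),\qquad F_k=[\mathbf f_{k-1}\ \ Z\mathbf r_k].$$
For $1\le l<k$, the rows of $X$ and $LX$ labeled $f_l$ or $r_l$ can be read from $O_l[F_l\ F_{l+1}]$. All other rows can be read from $F_1$, $ZF_k$, and the rows of $X$ that are labeled $g$ or unlabeled. These last rows are independent of (13), and their law does not depend on $z$.

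Lemma 4 with $\nu=2N_d$ now gives the bound $2e^{-4}+2(3/20)^2<1/10$. ∎

### C. Optimality of the Exponent

Call a system *admissible* for a prior if it is controllable, satisfies Assumption 2, has $\dim S=1$, and has a gain that is optimal for positive definite weights in that prior.

**Theorem 2.** *Let $\rho\in(0,1)$, let $k\ge4$ be even with $\rho^k<1-\rho^2$, and let $n\ge1200k$. Suppose that*
$$N_d\le\frac{n^{1-1/k}}{240k}$$
*independent noise-free Gaussian transitions are observed. In each of the following settings, every estimator has $\Pr(d(S,\hat S)\le\varepsilon)<2/3$ for some admissible system.*

*(a) We have $m=1$, a suitable prior with $p=2$ and $\Delta=1$, $\kappa=\gamma=1$, and $\varepsilon=\rho^{k+1}/5$.*

*(b) The prior is diagonal, $n$ is a power of two, and $m$ is a suitable integer in $[n/2,n]$. The constants $\kappa,\gamma$ depend only on $\rho$, and $\varepsilon=\rho^{k+1}/(60\sqrt k)$.*

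*Proof.* Take $n_0=n$ in (a) and $n_0=n/2$ in (b). In both cases $q\ge256$ and $n_0\le3kq$, so Lemma 5 applies.

(a) Use the series wiring with $Q(\theta)=\theta_1Q_0$ and $R(\theta)=\theta_2$. By (12), every resulting system is admissible with $\kappa=\gamma=1$, and $S=\operatorname{span}\{(1,c)\}$. The two values $c_\pm\in(0,2/3)$ give
$$
d(S_+,S_-)=\frac{|c_+-c_-|}{\sqrt{(1+c_+^2)(1+c_-^2)}}\ge\frac6{13}\rho^{k+1}>2\varepsilon.
$$
An estimator succeeding with probability at least $2/3$ on every system would therefore distinguish the two averaged laws with that probability. Their total variation distance would be at least $1/3$, contradicting Lemma 5.

(b) Call the parallel system the *core*, with matrices $L_c,B_c,K_c$. We add a second subsystem to make the diagonal prior well conditioned.

Let $\varphi_1,\dots,\varphi_{n_0}$ be the eigenbasis of $Q_0$ formed by the uncoupled basis vectors and the normalized sums and differences of the coupled pairs. In this basis, let the *auxiliary* system be (8) with $U=I$, $Q_*=Q_0$, and $R_*=I$. Its closed-loop matrix is $\rho I$, and we denote its input matrix by $B_{\rm aux}$.

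Take the direct sum of the two systems. It is controllable and has $m=n_0+q$ inputs. Use the vectors $(\varphi_i,\pm\varphi_i)/\sqrt2$ as the state coordinate axes. Relative to the direct sum, the diagonal weights are then exactly
$$
Q=\begin{bmatrix}D&D'\\D'&D\end{bmatrix},\qquad R=\begin{bmatrix}R_c&0\\0&R_{\rm aux}\end{bmatrix},
$$
where $D,D'$ are diagonal in the basis $(\varphi_i)$ and $R_c,R_{\rm aux}$ are diagonal. By (11) and Lemma 3, $S$ contains the positive weight vector $\theta_z$ given by
$$D=Q_0,\qquad D'=0,\qquad R_{\rm aux}=I,\qquad R_c=\operatorname{diag}(c_j).$$

We verify the conditioning with constants $C$ depending only on $\rho$. Given $\theta$, subtract a multiple of $\theta_z$ so that $(D,R_{\rm aux})\perp(Q_0,I)$. This does not change $G(\theta)$. Consider three blocks of $G(\theta)$.

1. The auxiliary diagonal block gives $\|D\|_F+\|R_{\rm aux}\|_F\le C\|G(\theta)\|_F$, by Lemma 3.
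2. The core diagonal block equals $G_{\rm core}(D,0)-R_cK_c$, by (11). Its first term has norm at most $C\|D\|_F$, and $K_c$ has orthonormal rows. Hence $\|R_c\|_F\le C\|G(\theta)\|_F$.
3. The block with auxiliary rows and core columns equals $B_{\rm aux}^\top D'L_c(I-\rho L_c)^{-1}$. We have $L_cL_c^\top=\rho^2(I-\Pi_0)$, where $\Pi_0$ projects onto the coordinates $f_0$, and $|\Pi_0\varphi_i|^2\le1/2$. Thus $\|D'L_c\|_F^2\ge\rho^2\|D'\|_F^2/2$. Since $\|B_{\rm aux}^{-1}\|\le C$, we obtain $\|D'\|_F\le C\|G(\theta)\|_F$.

It follows that the solution space is $S_z=\operatorname{span}\{\theta_z\}$, and that the system is admissible with constants depending only on $\rho$.

Write $\theta_z=(\theta^0,y_z)$, where $y_z=(c_j)_j$. Then $|y_z|^2\le n_0\le|\theta^0|^2\le3n_0$. The parallelogram spanned by $\theta_z$ and $\theta_{z'}$ has area at least $|\theta^0|\,|y_z-y_{z'}|$. If $z$ and $z'$ differ in $H$ entries, this gives
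$$
d(S_z,S_{z'})\ge\frac{|y_z-y_{z'}|}{2|\theta^0|}\ge\frac{\rho^{k+1}}9\sqrt{\frac H{kq}}. \tag{14}
$$

Draw $z$ uniformly, and let $\hat z$ minimize $d(S_{\hat z},\hat S)$. When $d(S_z,\hat S)\le\varepsilon$, (14) shows that $\hat z$ has at most $0.09q$ wrong entries. Success with probability at least $2/3$ on every system would thus bound the expected number of wrong entries by $0.09q+q/3<0.45q$.

However, the auxiliary data are independent of $z$ and the core data. By Lemma 5, each entry of $\hat z$ is wrong with probability at least $(1-1/10)/2=0.45$. This is a contradiction. ∎

**Corollary 1.** *Fix $\kappa,\rho,\gamma,\mu,\sigma,\Delta$. For $0<\alpha<1$, let $\varepsilon_n(\alpha)$ be the infimum of the accuracies that can be guaranteed with probability $2/3$ from at most $n^\alpha$ transitions, over all instances satisfying Assumptions 1–3. There are $c,C>0$, independent of $\alpha$, such that for all sufficiently large $n$,*
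$$c\,\rho^{1/(1-\alpha)}\le\varepsilon_n(\alpha)\le C\,\rho^{1/(1-\alpha)}.$$
*If the prior is restricted to be diagonal, the same bounds hold along powers of two, with an additional factor $\sqrt{1-\alpha}$ on the left. Here $\kappa$ and $1/\gamma$ must be sufficiently large in terms of $\rho$.*

*Proof.* For the upper bound, take $\varepsilon=C\rho^{1/(1-\alpha)}$. If $\varepsilon\ge1$, there is nothing to prove. Otherwise, for large $C$, (4) gives $k<1/(1-\alpha)$, and Theorem 1 uses $o(n^\alpha)$ transitions.

For the lower bounds, apply Theorem 2 with the least permitted $k>1/(1-\alpha)$. This $k$ exceeds $1/(1-\alpha)$ by at most a constant depending on $\rho$, and $n^\alpha=o(n^{1-1/k})$. ∎

## V. CONCLUSIONS

For well-conditioned ILQR problems with structured weights, we estimated the solution space of the ARE from sublinearly many independent isotropic transitions, with noise in every measurement. We also determined the best accuracy attainable from $n^\alpha$ transitions up to constant factors. For diagonal weights, the optimal exponent of $n$ in the number of data is
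$$1-(1+o(1))\frac{\log(1/\rho)}{\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$

The constants are large, so the saving is asymptotic, and we make no claim for systems of the sizes tested in [3]. Our bounds do not address data taken along a trajectory, or estimation with an unknown state covariance.

## SUPPLEMENTARY MATERIAL

We prove Lemma 4. After applying a fixed sign matrix to the last component of (13), it suffices to compare $\mathcal P_I$ with $\mathcal P_Z$ for a reflection $Z$. Given the $F_l$, the law of $O_l[F_l\ F_{l+1}]$ depends only on the Gram matrix of $[F_l\ F_{l+1}]$. We may therefore replace these components by their Gram matrices.

**Step 1: shrinking an orthogonal perturbation.** Let $\Omega$ be orthogonal, and let $\Pi$ project onto a subspace $\mathcal V$. We claim that there is an orthogonal $\Omega'$ that agrees with $\Omega$ on $\mathcal V$ and satisfies
$$
\|\Omega'-I\|_F^2\le3\|(\Omega-I)\Pi\|_F^2. \tag{15}
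$$
Write $\Omega=(\Omega_{ij})$ in blocks for $\mathcal V\oplus\mathcal V^\perp$. By polar decomposition, choose measurably an orthogonal $V$ with $\Omega_{22}V=(\Omega_{22}\Omega_{22}^\top)^{1/2}$. Put $\Omega'=\Omega\operatorname{diag}(I,V)$. Since
$$(\Omega_{22}\Omega_{22}^\top)^{1/2}\succeq\Omega_{22}\Omega_{22}^\top=I-\Omega_{21}\Omega_{21}^\top,$$
we have
$$\|\Omega'-I\|_F^2=2\operatorname{tr}(I-\Omega')\le2\operatorname{tr}(I-\Omega_{11})+2\|\Omega_{21}\|_F^2.$$
Also, $\|(\Omega-I)\Pi\|_F^2=2\operatorname{tr}(I-\Omega_{11})\ge\|\Omega_{21}\|_F^2$. This proves (15).

**Step 2: coupling.** Put $\Omega_k=Z$. For $l=k-1,\dots,3$, obtain $\Omega_l$ from $\Omega_{l+1}$ by Step 1, with $\mathcal V$ the range of $F_{l+1}$. Then $\Omega_l$ depends only on $F_{l+1},\dots,F_k$. The projection onto the range of $F_{l+1}$ has mean $(\nu/q)I$ and is independent of $\Omega_{l+1}$. Hence
$$
\mathbb E\|\Omega_3-I\|_F^2\le4(3\nu/q)^{k-3}. \tag{16}
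$$

Put $F'_l=\Omega_lF_l$ for $l\ge3$. By successive conditioning, $F_1,F_2,F'_3,\dots,F'_k$ are independent standard Gaussian matrices. We use them to realize $\mathcal P_Z$.

We have $ZF'_k=F_k$. For $3\le l<k$, we also have $[F'_l\ F'_{l+1}]=\Omega_l[F_l\ F_{l+1}]$, so these Gram matrices agree. Put $T=[F_1\ F_3]$ and $T'=[F_1\ F'_3]$. Conditionally on all $F_l$ with $l\ne2$, it remains to compare the laws of
$$
(T^\top F_2,\ F_2^\top F_2)\qquad\text{and}\qquad(T'^\top F_2,\ F_2^\top F_2). \tag{17}
$$

**Step 3: comparison of the remaining laws.** Put $\Sigma=T^\top T$ and $\Sigma'=T'^\top T'$. Write the first pair in (17) as $(\Lambda,\Gamma)$. The columns of $\Lambda$ are independent $N(0,\Sigma)$ vectors. The matrix $W=\Gamma-\Lambda^\top\Sigma^{-1}\Lambda$ is an independent standard $\nu\times\nu$ Wishart matrix with $q-2\nu$ degrees of freedom.

With $c=q-3\nu-1$, the density of $(\Lambda,\Gamma)$ is therefore a constant independent of $\Sigma$ times
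$$
(\det\Sigma)^{-\nu/2}(\det W)^{c/2}e^{-\operatorname{tr}\Gamma/2}\,\mathbf 1_{W\succ0}.
$$
It is continuously differentiable in $\Sigma$ because $c>2$. Along $\Sigma_t=(1-t)\Sigma+t\Sigma'$, its logarithmic derivative is
$$
\mathcal S_t=\frac c2\operatorname{tr}(W^{-1}\bar\Lambda^\top H\bar\Lambda)-\frac\nu2\operatorname{tr}H,\qquad H=\Sigma_t^{-1/2}(\Sigma'-\Sigma)\Sigma_t^{-1/2}.
$$
Under the law with parameter $\Sigma_t$, the matrix $\bar\Lambda=\Sigma_t^{-1/2}\Lambda$ is standard Gaussian and independent of $W$. Given $W$, the first trace has mean $\operatorname{tr}H\operatorname{tr}W^{-1}$ and variance $2\|H\|_F^2\operatorname{tr}W^{-2}$.

The inverse Wishart moment formulas [13] state that $\mathbb EW^{-1}=I/c$ and
$$
\mathbb E\operatorname{tr}W^{-2}=\frac{\nu(c+\nu)}{(c+1)c(c-2)},\qquad
\operatorname{Var}\operatorname{tr}W^{-1}=\frac{2\nu(c+\nu)}{(c+1)c^2(c-2)}.
$$
Consequently,
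$$
\mathbb E\mathcal S_t^2=\frac{\nu(c+\nu)\big(c\|H\|_F^2+(\operatorname{tr}H)^2\big)}{2(c+1)(c-2)}\le\nu\|H\|_F^2.
$$
Here we used $(\operatorname{tr}H)^2\le2\nu\|H\|_F^2$, $c+2\nu\le q$, $c+1\ge0.85q$, and $c-2\ge0.7q$. If $\Sigma,\Sigma'\succeq(q/4)I$, the total variation distance between the laws in (17) is thus at most
$$
\frac12\int_0^1\mathbb E|\mathcal S_t|\,dt\le\frac{2\sqrt\nu}q\|\Sigma'-\Sigma\|_F. \tag{18}
$$

**Step 4: averaging.** Both $T$ and $T'$ are standard Gaussian $q\times2\nu$ matrices. The least singular value of such a matrix is at least $\sqrt q-\sqrt{2\nu}-t$, except with probability at most $e^{-t^2/2}$ [14, Theorem II.13]. Taking $t=0.18\sqrt q$ shows that $\Sigma,\Sigma'\succeq(q/4)I$, except with probability at most $2e^{-q/64}$.

The matrices $F_1,F_3,\Omega_3$ are independent, so (16) gives
$$
\mathbb E\|\Sigma'-\Sigma\|_F^2=2\,\mathbb E\|F_1^\top(\Omega_3-I)F_3\|_F^2\le8\nu^2(3\nu/q)^{k-3}.
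$$
Averaging (18), we conclude that
$$\mathrm{TV}(\mathcal P_I,\mathcal P_Z)\le2e^{-q/64}+2\sqrt{8/27}\,\sqrt q\,(3\nu/q)^{k/2},$$
which proves Lemma 4. ∎

## REFERENCES

[1] R. E. Kalman, "When is a linear control system optimal?", *Journal of Basic Engineering*, vol. 86, pp. 51–60, 1964.

[2] M. C. Priess, R. Conway, J. Choi, J. M. Popovich, and C. Radcliffe, "Solutions to the inverse LQR problem with application to biological systems analysis", *IEEE Transactions on Control Systems Technology*, vol. 23, pp. 770–777, 2015.

[3] S. Sugiura, R. Ariizumi, M. Tanemura, T. Asai, and S. Azuma, "Data-driven estimation of the algebraic Riccati equation for the discrete-time inverse linear quadratic regulator problem", arXiv:2402.06180, 2024.

[4] C. Qu, J. He, and X. Duan, "3DIOC: Direct data-driven inverse optimal control for LTI systems", arXiv:2409.10884, 2024.

[5] D. C. Nguyen and P. N. Dao, "Data-driven inverse reinforcement learning of linear systems with model uncertainty: A convex optimization view", arXiv:2605.09164, 2026.

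[6] M. Yu, L. Feng, L. Jiang, and Y.-H. Ni, "A convex optimization approach to model-free inverse optimal control with provable convergence", arXiv:2507.19965, 2025.

[7] M. Yu and Y.-H. Ni, "Structure and conditioning in finite-horizon continuous-time inverse linear quadratic regulation with unknown dynamics", arXiv:2608.11932, 2026.

[8] W. Kong and G. Valiant, "Spectrum estimation from samples", *Annals of Statistics*, vol. 45, 2017; arXiv:1602.00061.

[9] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime", *Advances in Neural Information Processing Systems*, 2018; arXiv:1805.01626.

[10] S. Minsker, "Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries", *Annals of Statistics*, vol. 46, 2018; arXiv:1605.07129.

[11] X. Sun, D. P. Woodruff, G. Yang, and J. Zhang, "Querying a matrix through matrix-vector products", arXiv:1906.05736, 2019.

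[12] B. Yu, "Assouad, Fano, and Le Cam", in *Festschrift for Lucien Le Cam*, Springer, 1997.

[13] D. von Rosen, "Moments for the inverted Wishart distribution", *Scandinavian Journal of Statistics*, vol. 15, pp. 97–109, 1988.

[14] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces", in *Handbook of the Geometry of Banach Spaces*, vol. 1, North-Holland, 2001.
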